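\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\one}{\mathbf 1}
\newcommand{\Vb}{\overline V}

\title{Particle MCMC for L\'evy-driven volatility: How the tail index and the jump activity determine the number of particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many particles the bootstrap filter needs to estimate the likelihood of $n$ returns in the Ornstein-Uhlenbeck volatility model with generalised gamma-Pareto marginals. We assume that the data come from the model, that the state noise is simulated exactly and that resampling is multinomial. At a fixed sampling frequency, the normalised estimate is uniformly integrable if and only if the number of particles is at least of order $n(\log n)^{3/2}$ without a risk premium, and $n^{1+1/\tau}$ with one, where $\tau$ is the tail index. On a fixed time horizon the order is $n^{1+1/(2+\sigma)}$, where $\sigma\in[0,1)$ is the jump activity. One formula covers all the intermediate designs. If $\sigma>0$ or the horizon grows, every properly weighted method that proposes from the model dynamics needs as many particles, up to a logarithm, at some time step. We also give explicit allocations of particles over time that restore the usual $O(n^2)$ total cost. They apply on a fixed horizon, and at a fixed frequency when $\tau>1$ or there is no risk premium.
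\end{abstract}

\section{Introduction}

Ornstein-Uhlenbeck (OU) processes driven by subordinators are a standard description of the volatility of asset prices \citep{BNS}. Their transition laws are intractable, and the parameters are commonly inferred by particle Markov chain Monte Carlo (MCMC), which replaces the likelihood with an unbiased estimate computed by simulation \citep{ADH,CJP}.

Two indices summarise the jumps of such a process. The \emph{tail index} $\tau$ governs the large jumps, and the \emph{jump activity} $\sigma$, or Blumenthal-Getoor index, governs the small ones. \citet{ALC} showed that the generalised gamma-Pareto (GGP) family lets one set them separately. They used it as the marginal law of an OU volatility and, having no closed-form density, ran particle MCMC with a bootstrap filter. That algorithm targets the right posterior for any number $N$ of particles. Whether it is usable depends on how large $N$ must be.

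The usual rule is to take $N$ proportional to the number $n$ of observations \citep{Pitt,DPDK}, so that one likelihood estimate costs $O(n^2)$ simulations. \citet{BDD} justified this rule for models with bounded likelihood ratios and uniform forgetting. Neither assumption is available for a volatility with jumps.

In this paper, we show that the rule fails for the GGP model, and we find its replacement. For data generated by the model, with $\tau>0$, $\sigma\in[0,1)$ and exactly simulated state noise, the results are as follows.
\begin{itemize}
\item There is an explicit number $N^*$ such that the bootstrap estimate with multinomial resampling is uniformly integrable if and only if $N\gtrsim N^*$. This holds for any sampling interval $\Delta\le1$ and horizon $T\geq1$ (Theorem~\ref{th:main}).
\item At a fixed frequency, $N^*\asymp n(\log n)^{3/2}$ if the risk premium is zero, and $N^*\asymp n^{1+1/\tau}$ otherwise. The jump activity plays no role.
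\item On a fixed horizon, $N^*\asymp n^{1+1/(2+\sigma)}$. The tail index plays no role, and more active jumps make the computation easier.
\item If $\sigma>0$ or $T\to\infty$, no resampling or look-ahead scheme lowers these exponents, as long as it is properly weighted and proposes from the model dynamics (Theorem~\ref{th:blind}).
\item The extra particles are needed at few time steps, and these can be read off the data. Explicit allocations cost $O(n^2)$ in total on a fixed horizon, and at a fixed frequency if $\tau>1$ or the risk premium is zero (Theorem~\ref{th:alloc}).
\end{itemize}
The mechanism is the same throughout. After a jump, the later returns locate the new level of the volatility very precisely. Some particle must therefore jump at the right time and by almost the right amount. Its error is forgiven only when a later jump can absorb it. The tail index determines how large the jumps get, and the activity determines how soon errors are forgiven.

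The article is organised as follows. Section~\ref{sec:model} describes the model and the algorithm. Section~\ref{sec:main} gives the critical number of particles and its extensions, and compares them to earlier work. The supporting estimates are in the appendices.

\paragraph{Notations.} We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants, including those in $O_P$, may depend on the model and on tolerances fixed during a proof. They do not depend on $n$, $\Delta$, the time index or the level of the volatility. The set $\D=\{2^j:j\in\mathbb Z\}$ indexes the \emph{levels} $[v,2v)$. Limits are taken as $n\to\infty$.

\section{The Ornstein-Uhlenbeck based model}\label{sec:model}

\subsection{Definition}

Let $(L_t)_{t\in\mathbb R}$ be a driftless subordinator. We assume throughout that its L\'evy intensity satisfies, for some $\tau>0$ and $\sigma\in[0,1)$,
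\begin{equation}\label{eq:A}
\nu(y)\asymp y^{-1-\tau}\ \text{ for } y\ge1,\qquad
\nu(y)\asymp\begin{cases}y^{-1-\sigma}&\sigma>0\\ 1&\sigma=0\end{cases}\ \text{ for } y<1.
\end{equation}
The volatility is the stationary process $V_t=\int_{-\infty}^te^{-\lambda(t-s)}dL_s$, with $\lambda>0$. It has the $\mathrm{GGP}(\eta,\sigma,\tau,c)$ marginal of \citet{ALC} when
\[
\nu(y)=\frac{\lambda\eta}{\Gamma(1-\sigma)}\Big[\sigma c^{-\sigma}y^{-1-\sigma}e^{-cy}+\tau c^{-\tau}y^{-1-\tau}\int_0^{cy}s^{\tau-\sigma}e^{-s}ds\Big],
\]
and this intensity satisfies \eqref{eq:A}.

Let $t_k=k\Delta$, where $\Delta\le1$ may depend on $n$ and $T=n\Delta\ge1$. Given $V$, the returns are independent, with
\[
Y_k\sim\mathcal N(\mu_0\Delta+\mu\Vb_k,\Vb_k),\qquad \Vb_k=\int_{t_{k-1}}^{t_k}V_t\,dt,\qquad k=1,\ldots,n.
\]
Here $\mu$ is the risk premium. By subtracting $\mu_0\Delta$ from the returns, we take $\mu_0=0$. The states $X_k=(\Vb_k,V_{t_k})$ form a Markov chain. We write $Y=Y_{1:n}$.

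\subsection{Posterior inference}

\paragraph{Bootstrap filter.} At step $k$, the filter draws $N_k$ independent particles from a law $\Phi_k$. Let $\hat\pi_k$ be their empirical measure and $g_k(x)=p(Y_k\mid X_k=x)$. The law $\Phi_1$ is that of $X_1$. To draw from $\Phi_{k+1}$, one selects a particle with probability proportional to $g_k$ and moves it with the exact transition of $X$. For the GGP model, \citet{ALC} give an exact sampler of this transition when $\sigma=0$; for $\sigma>0$ we take one as given. Unless stated otherwise, $N_k=N$. We study the normalised likelihood estimate
\[
W=\frac{\prod_{k=1}^n\hat\pi_k(g_k)}{p(Y)},\qquad \E[W\mid Y]=1.
\]
Probabilities refer jointly to the data, generated by the model, and to the algorithm.

\paragraph{Role of uniform integrability.} Suppose for this paragraph that the parameters are drawn from a proper prior, and set $\epsilon_K=\E[W;W>K]$. Let $\mathsf a$ and $\hat{\mathsf a}$ be the equilibrium acceptance rates, averaged over the data, of a Metropolis-Hastings algorithm run with the exact and the estimated likelihood. For any proposal and any $K\geq1$,
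\begin{equation}\label{eq:acc}
(\mathsf a-2\epsilon_K)/K\le\hat{\mathsf a}\le1-\epsilon_K+1/K .
\end{equation}
Indeed, let $f$ be the posterior density times the proposal density, and $f'$ the same quantity for the reverse move. Then $\hat{\mathsf a}=\E\iint\min(fW,f'W')$, with $W,W'$ independent given $Y$. The integrand lies between $\min(f,f')WW'\one_{W,W'\le K}/K$ and $fW\one_{W\le K}+f'W'\one_{W>K}$, which gives \eqref{eq:acc}.

Hence, if $W$ is uniformly integrable for almost every parameter, particle MCMC keeps a positive acceptance rate whenever the exact algorithm does. If $W\to0$ for almost every parameter, its acceptance rate tends to zero.

\section{The critical number of particles}\label{sec:main}

\subsection{Definition}

Let $\theta(z)=z^{2\sigma/(2+\sigma)}$ for $z\le1$ and $\theta(z)=1+\log z$ for $z\ge1$. For $v>0$, define
\[
I(v)=\frac{\theta(v\sqrt\Delta)}{\Delta}+\mu^2v,\qquad r(v)=\sqrt{(1+\mu^2v\Delta)\,I(v)}.
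\]
Informally, $\theta(v\sqrt\Delta)$ is the time for which the returns remember a volatility of size $v$, and $I(v)$ is the information they carry on its logarithm. The quantity $r(v)$ counts the states at level $v$ that they can tell apart. The volatility reaches the order $v_T=T^{1/\tau}$ on $[0,T]$, and we set
\begin{equation}\label{eq:Nstar}
N^*=n\sum_{v\in\D,\ 1\le v\le v_T}r(v).
\end{equation}
The function $r$ is nondecreasing, with $r(2v)\le2r(v)$ and $r(1)\ge\Delta^{-1/(2+\sigma)}$. The number of terms in \eqref{eq:Nstar} is of order $1+\log T$. In particular $N^*/n\to\infty$.

\subsection{Properties}

\begin{theorem}\label{th:main}
Assume \eqref{eq:A}, $\Delta\le1$ and $T\ge1$, and run the bootstrap filter with $N=N(n)$ particles at each step.
\begin{enumerate}
\item[(i)] $W$ is uniformly integrable if and only if $\liminf N/N^*>0$.
\item[(ii)] $W\to1$ in probability if and only if $N/N^*\to\infty$.
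\item[(iii)] If $N/N^*\to0$, and $\sigma>0$ or $T\to\infty$, then $W\to0$ in probability.
\end{enumerate}
\end{theorem}

The side condition in (iii) ensures that the event $\mathcal J=\{L\text{ jumps in }(0,T]\}$ has probability tending to one. In all cases $\Pr(\mathcal J)\gtrsim1$.

\begin{proof}
For $k\le t\le n$, let
\[
h_{k,t}(x)=\frac{p(Y_{k:t}\mid X_k=x)}{p(Y_{k:t}\mid Y_{1:k-1})},\qquad R_k=h_{k,n}(X_k),\qquad R_k^*=\max_{k\le t\le n}h_{k,t}(X_k).
\]
Thus $R_k$ is the density of the smoothing law with respect to the predictive law, evaluated at the true state. The main work is in Propositions~\ref{pr:upper} and~\ref{pr:lower}, which show that
\begin{equation}\label{eq:two}
\sum_kR_k^*=O_P(N^*),\qquad N^*\one_{\mathcal J}=O_P\Big(\sum_kR_k\Big).
\end{equation}
The first bound and Proposition~\ref{pr:pf}(a) give sufficiency in (i) and (ii).

Let $Q$ be the law defined in Appendix~\ref{app:pf}. It leaves the distribution of $(L,Y)$ unchanged and satisfies $Q(W\in A)=\E[W;W\in A]$. Suppose that $N/N^*\to0$ along a subsequence. The second bound in \eqref{eq:two} and Proposition~\ref{pr:pf}(b) give $Q(W\le K,\mathcal J)\to0$ for each $K$. Hence $\E[W;W>K]\ge\Pr(\mathcal J)-o(1)$, which completes (i). If $\Pr(\mathcal J)\to1$, then $\E[W;W\le K]\to0$, and (iii) follows because $\Pr(W>K)\le1/K$.

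Finally, if $W\to1$, then $\E\sqrt W\to1$ and $Q(W\le2)\to1$. The same two results give $N^*\lesssim N(1-\E\sqrt W)+n$. Therefore $N/N^*\to\infty$.
\end{proof}

\paragraph{Fixed frequency and fixed horizon.} Evaluating \eqref{eq:Nstar} gives Table~\ref{tab}. The experiments of \citet{ALC} have $\mu=0$, as in the first row. Their posterior means for $\tau$ in the OU model lie between $1.3$ and $2.1$. With $\tau=3/2$, adding a risk premium raises the total cost of one likelihood estimate to $n^{8/3}$.

\begin{table}[h]
\centering
\caption{Order of the number of particles for a uniformly integrable estimate.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Design & Per step, $N^*$ & Total, $nN^*$ & Total with Theorem~\ref{th:alloc}\\
\midrule
$\Delta$ fixed, $\mu=0$ & $n(\log n)^{3/2}$ & $n^2(\log n)^{3/2}$ & $n^2$\\
$\Delta$ fixed, $\mu\ne0$ & $n^{1+1/\tau}$ & $n^{2+1/\tau}$ & $n^2$ if $\tau>1$\\
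$T$ fixed & $n^{1+1/(2+\sigma)}$ & $n^{2+1/(2+\sigma)}$ & $n^2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Intermediate designs.} Let $\Delta=n^{-a}$ with $a\in[0,1]$, and $b=(1-a)/\tau$. Then
\[
\frac{\log N^*}{\log n}\longrightarrow 1+\min\Big\{\frac{a+\sigma b}{2+\sigma},\frac a2\Big\}+\one_{\mu\ne0}\,(b-a)_+ .
\]
There are three phases. For $b<a/2$, the small jumps limit the precision with which the large ones are recovered. For $a/2\le b\le a$, the exponent is $1+a/2$ and involves neither index. For $b>a$, the risk premium reveals both the size of the largest jump and its position within a sampling interval.

\subsection{Generalisations}

\subsubsection{Other likelihood-free particle methods}

Consider any algorithm that grows a tree of volatility paths. It repeatedly chooses a path ending at some $t_{k-1}$ and extends it to $t_k$ with a fresh copy of $L$. Its choices may depend on all the data and on all its earlier draws. It returns a nonnegative measure $\hat\Gamma$ on its complete paths. We call the algorithm \emph{properly weighted} if
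\[
\E[\hat\Gamma(A)\mid Y]=p(Y)\Pr\big((V_t)_{0\le t\le T}\in A\mid Y\big)\quad\text{for all measurable }A.
\]
The likelihood estimate is the total mass of $\hat\Gamma$, and $W$ is again its ratio to $p(Y)$. This class includes systematic, stratified and adaptive resampling, and auxiliary filters with arbitrary look-ahead weights.

\begin{theorem}\label{th:blind}
Assume \eqref{eq:A}, $\Delta\le1$ and $T\ge1$, and that $\sigma>0$ or $T\to\infty$. For a properly weighted algorithm of this form, let $N$ be the largest number of extensions made over any one interval. If $N/(n\,r(v_T))\to0$ in probability, then $W\to0$ in probability.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We have $n\,r(v_T)\lesssim N^*\lesssim n\,r(v_T)(1+\log T)$, so the polynomial exponent is the same as in Theorem~\ref{th:main}. In the last two rows of Table~\ref{tab}, the orders agree exactly.

\subsubsection{Data-dependent numbers of particles}

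Theorem~\ref{th:blind} only constrains the busiest step. We therefore take $N_k=\lceil Nw_k\rceil$, where the weights $w_k\ge1$ are computed from the data before the filter is run. The estimate remains unbiased, and the algorithm still only simulates from the model.

\paragraph{Fixed frequency.} Take $p\in(0,\tau)$ if $\mu=0$, and $p\in(1,\tau)$ if $\mu\neq0$. For a small $\gamma>0$, set
\begin{equation}\label{eq:w1}
w_k=(1+|Y_k|^{-\gamma})(1+|Y_{k+1}|)^p\quad(k<n),\qquad w_n=1.
\end{equation}

\paragraph{Fixed horizon.} Let $q(s)=s+\mu^2s^2$ and $\alpha_j=\int_{(j-1)\Delta}^{j\Delta}e^{-\lambda s}ds$ for $j\in\mathbb Z$. Define forward and backward estimates $\hat v^\pm_{k,m}$ of $V_{t_k}$ as the solutions of
\begin{equation}\label{eq:vhat}
\frac1m\sum_{j=1}^m\frac{Y_{k\pm j}^2}{q(\alpha_{\pm j}\hat v^\pm_{k,m})}=1.
\end{equation}
Let $m$ range over the powers of two in $[1,m_*]$, where $m_*=n^{2/(2+\sigma)}$. Put $a_m=m_*/m$ and $e_m=a_m^{3/5}/\sqrt{m_*}$. We \emph{flag} the pair $(k,m)$ if $k-m<1$, or $k+m>n$, or $|\log(\hat v^+_{k,m}/\hat v^-_{k,m})|>2e_m$. Set
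\begin{equation}\label{eq:w2}
w_k=1+\sum_ma_m^{3/4}\,\one_{(k,m)\text{ is flagged}} .
\end{equation}

\begin{theorem}\label{th:alloc}
Assume \eqref{eq:A} and one of the following.
\begin{enumerate}
\item[(a)] $\Delta$ is fixed, $\mu=0$ or $\tau>1$, and the weights are \eqref{eq:w1} with $\gamma$ small enough.
\item[(b)] $T$ is fixed and the weights are \eqref{eq:w2}.
\end{enumerate}
Then $\E\sum_kN_k\lesssim nN$. Moreover, $W$ is uniformly integrable if $N\gtrsim n$, and $W\to1$ in probability if $N/n\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:alloc}. The condition on $\tau$ in (a) is sharp, except possibly at $\tau=1$. If $\mu\neq0$ and $\tau<1$, Theorem~\ref{th:blind} requires a single step with order $n^{1+1/\tau}\gg n^2$ particles.

\subsection{Comparison to other work and discussion}

\paragraph{Sufficient numbers of particles.} Variance bounds linear in $n$ were obtained by \citet{CDG} under mixing conditions, and by \citet{Whiteley} under multiplicative drift conditions. The closest result we know for data generated by a non-compact model is that of \citet{LDM}. They show that a power of $n$ larger than one suffices for particle Gibbs, under moment conditions and with a bounded, positive transition density. No such density exists here, since $V$ cannot fall faster than $e^{-\lambda t}$. \citet{Golowich} bound the sampling error of sequential Monte Carlo by $\chi^2$ divergences under a coverage condition. None of these works identifies the number of particles that a L\'evy-driven model needs.

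\paragraph{Origin of the ideas.} That rare jumps are difficult for the bootstrap filter is known in practice \citep{JPS}. \citet{CD} showed that the sample size for importance sampling is set by the density ratio at a draw from the target, and $R_k$ is a ratio of this kind. Proposition~\ref{pr:pf} is a tool assembled from known techniques. It uses the conditional filter of \citet{ADH}, product bounds in the style of \citet{CDG}, \citet{LDM} and \citet{ALV}, and the Hellinger process \citep{JS}. Coupling two OU processes by altering one jump follows \citet{Wang}. Locating a change to within $O_P(1)$ observations goes back to \citet{Hinkley}, and uneven allocation of particles was studied by \citet{BI}. Our contributions are the matching estimates \eqref{eq:two}, the resulting thresholds and the two allocations.

\paragraph{Limitations.} We obtain orders and not constants, so the results do not say whether a given $N$ is adequate for a given dataset. We do not treat misspecified data, leverage or superpositions of OU processes. We do not claim that the total cost $n^2$ in Theorem~\ref{th:alloc} is optimal among all algorithms.

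\appendix

\section{Useful bounds}

We use the Mecke formula \citep[Theorem 4.1]{LP}. For $F\ge0$, the expected sum of $F(t,y,L)$ over the jump times and sizes $(t,y)$ of $L$ equals $\iint\E F(t,y,L^{t,y})\,\nu(y)\,dy\,dt$, where $L^{t,y}$ is $L$ with that jump added.

\paragraph{Tails.} For bounded $t$,
\begin{equation}\label{eq:Ltail}
\Pr(L_t>y)\lesssim ty^{-\sigma}\ \ (y\le1),\qquad\Pr(L_t>y)\lesssim ty^{-\tau}\ \ (y\ge1).
\end{equation}
For the first bound, remove the jumps larger than $y$ and apply Markov's inequality. For the second, the sum of the jumps below $1$ has integer moments $O(t)$, and the sum of $j$ jumps above $1$ exceeds $y/2$ with probability $O(j^{1+\tau}y^{-\tau})$. Consequently $L_t=O_P(t^{1/\sigma})$ for bounded $t$ if $\sigma>0$, and $L_t=O_P(t^{1+1/\tau})$ for $t\ge1$.

We have $\sup_{[0,1]}V\le\sum_{j\ge0}e^{-\lambda(j-1)}(L_{1-j}-L_{-j})$. A union bound, with thresholds proportional to $ye^{\lambda j/2}$ for the increments, gives
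\begin{equation}\label{eq:Vtail}
\Pr\big(\sup\nolimits_{[0,1]}V>y\big)\lesssim y^{-\tau}.
\end{equation}
Also $V_t\ge e^{-\lambda A_t}$, where $A_t$ is the exponentially distributed time since the last jump above $1$. Hence $V_t$ has a finite negative moment of some order, and
\begin{equation}\label{eq:range}
\sup\nolimits_{[0,T]}V=O_P(v_T),\qquad \log^-\inf\nolimits_{[0,T]}V=O_P(1+\log T).
\end{equation}
If $\sigma>0$, all negative moments of $V_t$ are finite, since $\Pr(L_1\le y)\le e^{-cy^{-\sigma}}$ for $y\le1$.

\begin{lemma}\label{le:u}
Let $u_k=\Vb_k/(\Delta V_{t_k})$. Let $\mathcal H_k$ be generated by $Y_{1:k-1}$, $V_{t_{k-1}}$ and the sizes of the jumps in $(t_{k-1},t_k]$, discounted to time $t_k$. Then $V_{t_k}$ is $\mathcal H_k$-measurable, $u_k\le e^\lambda$ and $\E[u_k^{-1/2}\mid\mathcal H_k]\lesssim1$. If $u_k<1/2$, the discounted sizes sum to more than $V_{t_k}/2$.
\end{lemma}

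\begin{proof}
Let $J_i$ be the discounted sizes and $t_k-s_i$ the jump times, for $i\geq 1$. Add $J_0=e^{-\lambda\Delta}V_{t_{k-1}}$ and $s_0=\Delta$. Then
\begin{equation}\label{eq:state}
V_{t_k}=\sum_{i\ge0}J_i,\qquad\Vb_k=\sum_{i\ge0}J_i\,(e^{\lambda s_i}-1)/\lambda .
\end{equation}
So $e^\lambda\ge u_k\ge\sum_i(J_i/V_{t_k})(s_i/\Delta)\ge J_0/V_{t_k}$. Given $\mathcal H_k$, each $s_i$ with $i\ge1$ has density proportional to $e^{\lambda s}\nu(J_ie^{\lambda s})$ on $[0,\Delta]$. By \eqref{eq:A}, this density is $O(1/\Delta)$. Jensen's inequality gives the moment bound.
\end{proof}

\begin{lemma}\label{le:est}
For $m$ indices $j$, let $H$ be the average of $Y_j^2/q(\Vb_j)$. Given $V$, $H$ has bounded moments of every order, and for each $p\geq1$,
\[
\|\log H\|_p\lesssim\big(m(1+\mu^2\min\nolimits_j\Vb_j)\big)^{-1/2}.
\]
Let $[s,s+t]$ contain $t_k$ and the intervals used in \eqref{eq:vhat}, and form $H$ from those intervals. Then
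\begin{equation}\label{eq:err}
|\log(\hat v^\pm_{k,m}/V_{t_k})|\le|\log H|+\beta,\qquad\beta=e^{\lambda t}(L_{s+t}-L_s)/V_s.
\end{equation}
\end{lemma}

\begin{proof}
Each $Y_j^2/q(\Vb_j)-1$ is centred, with $L^p$ norm $O((1+\mu^2\Vb_j)^{-1/2})$. The Marcinkiewicz-Zygmund inequality gives the stated bound for $H-1$. Each $Y_j/\sqrt{q(\Vb_j)}$ is Gaussian with second moment one, so the logarithm of its square has uniformly bounded moments. By concavity, so has the negative part of $\log H$. Now use $|\log H|\le2|H-1|(1+\log^-H)$ and the Cauchy-Schwarz inequality.

The function $u\mapsto e^{\lambda u}V_u$ is nondecreasing and grows by a factor at most $1+\beta$ on $[s,s+t]$. Hence $|\log(\Vb_{k\pm j}/(\alpha_{\pm j}V_{t_k}))|\le\beta$. Since $q(ay)\ge aq(y)$ for $a\ge1$, the left side of \eqref{eq:vhat} is at most one at $V_{t_k}e^\beta\max(H,1)$ and at least one at $V_{t_k}e^{-\beta}\min(H,1)$. This proves \eqref{eq:err}.
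\end{proof}

\section{Two inequalities for the particle filter}\label{app:pf}

Let $P$ be the law of the model and the filter. Set $U_t=\prod_{k\le t}\hat\pi_k(g_k)/p(Y_{1:t})$ and $W_{k,t}=U_{k-1}\hat\pi_k(h_{k,t})$, with $U_0=W_{0,t}=1$. By the definition of $\Phi_k$,
\begin{equation}\label{eq:flow}
U_{k-1}\Phi_k(h_{k,t})=W_{k-1,t},\qquad W_{t,t}=U_t.
\end{equation}
Write $W_k=W_{k,n}$ and $\hat h_k=h_{k,n}/\Phi_k(h_{k,n})$. Let $\mathcal F_k$ be generated by $Y$ and the particles up to step $k$. Then $(W_k)$ is a $P$-martingale ending at $W$.

Define a second law $Q$ as follows. Draw $(L,Y)$ from the model. At each step $k$, put the true state $X_k$ at a uniformly chosen position among the particles, and draw the others from $\Phi_k$. Then
\begin{equation}\label{eq:Q}
dQ/dP=W_k\ \text{ on }\mathcal F_k,\qquad X_k\mid\mathcal F_{k-1}\sim\hat h_k\Phi_k\ \text{ under }Q.
\end{equation}
This follows by induction. If $X_k\sim\hat h_k\Phi_k$, the new particles have density $\hat\pi_k(\hat h_k)=W_k/W_{k-1}$ with respect to $\Phi_k^{\otimes N_k}$. Given $\mathcal F_k$, the state $X_k$ is a particle chosen proportionally to $h_{k,n}$. Applying the transition of $X$ given $Y$ then yields $\hat h_{k+1}\Phi_{k+1}$.

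\begin{proposition}\label{pr:pf}
\begin{enumerate}
\item[(a)] Let the $N_k$ be functions of $Y$, and $S^*=\sum_kR_k^*/N_k$. If $S^*=O_P(1)$, then $W$ is uniformly integrable. If $S^*\to0$ in probability, then $\E|W-1|\to0$.
\item[(b)] Let $N_k=N$. For $K\ge1$ and $\delta\in(0,1)$,
\[
Q\Big(W\le K,\ \sum_kR_k>50K^{3/2}\delta^{-7/2}\big(N(1-\E\sqrt W)+n\big)\Big)\le3\delta.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Under $Q$, given $X$ and $\mathcal F_{k-1}$, the mean of $W_{k,t}$ is at most $W_{k-1,t}+U_{k-1}R_k^*/N_k$, by \eqref{eq:flow}. So $b_t=\E_Q[U_t\mid X,Y]$ satisfies $b_t\le1+\sum_{k\le t}b_{k-1}R_k^*/N_k$. Gronwall's inequality gives
\[
\E_Q[W\mid X,Y]\le e^{S^*}.
\]
If $S^*$ is tight, then $W$ is tight under $Q$, which is uniform integrability under $P$. If $S^*\to0$, put $A=\{S^*\le\epsilon\}$. As $\E_Q[1/W]=1$, we have $\E_Q[W+1/W-2;A]\le e^\epsilon+1-2Q(A)$. Thus $W\to1$ under $Q$, and $\E|W-1|=2\E_Q(1-1/W)_+\to0$.

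(b) Let $\rho_k=W_k/W_{k-1}$ and $\chi_k=\min(1,\hat h_k(X_k)/N)$. By \eqref{eq:Q},
\[
c_k:=\E_Q[\chi_k\mid\mathcal F_{k-1}]=\Phi_k\big(\hat h_k\min(1,\hat h_k/N)\big).
\]
The function $\psi(y)=e^{-y}-1+y$ satisfies $\psi(y)\ge\min(y,y^2)/e$ and $\psi(y-1)\le9(\sqrt y-1)^2$ for $y\ge0$. The first inequality, together with $(1-1/N)^{N-1}\ge1/e$, gives
\[
\E_P[e^{-\rho_k}\mid\mathcal F_{k-1}]\ge\Big(1-\frac1N+\frac{c_k}{eN}\Big)^N\ge\frac1e\Big(1-\frac1N+\frac{c_k}e\Big).
\]
The second then gives $c_k\le e/N+18e\,(1-\E_P[\sqrt{\rho_k}\mid\mathcal F_{k-1}])$. Multiply by $\sqrt{W_{k-1}}$, take $P$-expectations and sum over $k$. The second term telescopes, so $\Sigma=\sum_k\chi_kW_{k-1}^{-1/2}$ satisfies
\[
\E_Q\Sigma\le en/N+18e(1-\E\sqrt W).
\]

Under $Q$ we have $\hat h_k(X_k)/N\le\rho_k$. Therefore $R_k/N\le\chi_k\max(W_{k-1},W_k)/U_{k-1}$, and
\[
\sum_kR_k\le N\Sigma\,(\max\nolimits_kW_k)^{3/2}/\min\nolimits_kU_k.
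\]
Doob's inequality gives $Q(W\le K,\max_k W_k>K/\delta)\le K\,P(\max_k W_k>K/\delta)\le\delta$. Since $N$ is constant, \eqref{eq:Q} with horizon $t$ shows that $U_t$ is the density of $Q$ for the data and particles up to step $t$. So $1/U_t$ is a $Q$-martingale, and $Q(\min_k U_k<\delta)\le\delta$. Markov's inequality for $\Sigma$ accounts for the third $\delta$.
\end{proof}

\section{Upper bound on the density ratios}

We cut the state space into cells whose points the future returns cannot distinguish. Each cell contributes $O(1)$ to $\E R_k^*$, whatever the predictive law, and it remains to count the cells.

Let $\varphi_s$ be the density of $\mathcal N(\mu s,s)$. If $\varrho=s/s'-1$ and $|\varrho|\le1/10$, then
\begin{equation}\label{eq:gauss}
\int\frac{\varphi_s^6}{\varphi_{s'}^5}=\frac{\exp\big(15\mu^2\varrho^2s'/(1-5\varrho)\big)}{(1+\varrho)^{5/2}(1-5\varrho)^{1/2}}\le e^{C\varrho^2(1+\mu^2s')}.
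\end{equation}
Let $P_v$ be the law of any finite number of returns $Y_1,Y_2,\ldots$ given $V_0=v$.

\begin{lemma}\label{le:forget}
There is $c>0$ such that $\|dP_v/dP_{v'}\|_{L^6(P_{v'})}\lesssim1$ whenever $v,v'\in[v_0,2v_0)$ and $|v-v'|\le cv_0/\sqrt{1+I(v_0)}$. The bound does not depend on the number of returns.
\end{lemma}

\begin{proof}
Let $z=v_0\sqrt\Delta$, $\theta=\theta(z)$ and $d=|v-v'|$, so that $d\le cz/\sqrt\theta$. Let $\ell=z^{2/(2+\sigma)}$ if $z\le1$ and $\sigma>0$, and $\ell=1$ otherwise. Let $s_0=\lambda^{-1}\log^+z$. Then $de^{-\lambda t}\le\ell$ for $t\ge s_0$.

Among the jumps of $L$ after $s_0$ with size in $[\ell,4\ell]$, consider the first with size in $[2\ell,3\ell]$. Let $G$ be its rank and $\zeta$ its time. By \eqref{eq:A}, $G$ is geometric with parameter bounded below, and $\zeta-s_0$ is exponential with mean of order $\ell^\sigma$. Note that $s_0+\ell^\sigma\lesssim\theta$.

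Form $L'$ by adding $(v-v')e^{-\lambda\zeta}$ to this jump. The volatilities generated by $(v,L)$ and $(v',L')$ differ by $de^{-\lambda t}$ before $\zeta$, and agree afterwards. Given everything else, the size of the jump of rank $g$ has density of order $1/\ell$ on $[\ell,4\ell]$. On $\{G=g\}$ it is translated within this interval. Hence $\E[F(L');G=g]\lesssim\E F(L)$ for $F\geq0$, and
\begin{equation}\label{eq:shift}
\E[G^{-2}F(L')]\lesssim\E F(L).
\end{equation}

Let $s_j,s_j'$ be the two sequences of integrated volatilities, and $\Pi=\prod_j\int\varphi_{s_j}^6/\varphi_{s_j'}^5$. We have $|s_j-s_j'|\le d\alpha_j$, $s_j'\ge v_0\alpha_j$ and $\sum_{j\geq1}\alpha_j=1/\lambda$. At most $1+\zeta/\Delta$ pairs differ. So \eqref{eq:gauss} gives
\[
\log\Pi\lesssim(d/v_0)^2(1+\zeta/\Delta+\mu^2v_0)\lesssim c^2(1+\zeta/\theta).
\]
For $c$ small, $\E\Pi^2\lesssim1$, and therefore $\E[\Pi G^{10}]\lesssim1$.

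Take $f\ge0$, and let $F(L)$ be the conditional mean of $f(Y)^{6/5}$ for the volatility generated by $(v',L)$. Apply H\"older's inequality given $L$, then once more, and use \eqref{eq:shift}:
\[
P_v(f)\le\E[\Pi^{1/6}F(L')^{5/6}]\le\E[\Pi G^{10}]^{1/6}\,\E[G^{-2}F(L')]^{5/6}\lesssim P_{v'}(f^{6/5})^{5/6}.
\]
The lemma follows by duality.
\end{proof}

Divide each level $[v,2v)$ of $V_{t_k}$ into order $\sqrt{1+I(v)}$ equal intervals, on which Lemma~\ref{le:forget} applies. Divide each level $[s,2s)$ of $\Vb_k$ into order $\sqrt{1+\mu^2s}$ equal intervals, on which \eqref{eq:gauss} is bounded. A \emph{cell} is a product of two such intervals. Let $P_x$ be the law of $Y_{k:n}$ given $X_k=x$, and $\pi_k$ the law of $X_k$ given $Y_{1:k-1}$.

\begin{lemma}\label{le:cell}
For every cell $B$ and every positive function $w$ of $Y$,
\[
\E[R_k^*/w;\,X_k\in B\mid Y_{1:k-1}]\lesssim\sup_{x\in B}\|1/w\|_{L^{5/4}(P_x)}.
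\]
\end{lemma}

\begin{proof}
Let $M_t=p(Y_{k:t}\mid x)/p(Y_{k:t}\mid x')$ and $M^*(x,x')=\max_tM_t$. For any set $B$ with $\pi_k(B)>0$, restrict the denominator of $h_{k,t}$ to $B$ and apply Jensen's inequality. This gives
\begin{equation}\label{eq:jensen}
\max_th_{k,t}(x)\le\pi_k(B)^{-2}\int_BM^*(x,x')\,\pi_k(dx').
\end{equation}
Now let $x,x'$ lie in one cell. Doob's inequality under $P_{x'}$, together with \eqref{eq:gauss} and Lemma~\ref{le:forget}, gives $P_x(M^{*5})\le P_{x'}(M^{*6})\lesssim P_{x'}(M_n^6)\lesssim1$. Apply H\"older's inequality in \eqref{eq:jensen}, and integrate over $x\in B$ against $\pi_k$.
\end{proof}

\begin{proposition}\label{pr:upper}
$\sum_kR_k^*=O_P(N^*)$.
\end{proposition}

\begin{proof}
By \eqref{eq:range}, we may restrict $V_{t_k}$ to the levels $v$ between $e^{-K(1+\log T)}$ and $Kv_T$, for a large fixed $K$. By the monotonicity and doubling of $r$, the sum of $r(v\vee1)$ over these levels is $O(N^*/n)$. We bound the contribution of each level to $\E R_k^*$.

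\emph{Levels with $\mu^2v\Delta\le1$.} Let $A$ be one of the $O(r(v\vee1))$ intervals of the level. By Lemma~\ref{le:u}, there is a constant $u_0>0$ such that $B=\{V_{t_k}\in A,\ u_k\ge2u_0\}$ has $\pi_k(B)\ge\pi_k(V_{t_k}\in A)/2$. The states with $V_{t_k}\in A$ and $u_k\ge u_0$ lie in $O(1)$ cells, and contribute $O(1)$ by Lemma~\ref{le:cell}.

Take a remaining state $x$ with $V_{t_k}\in A$, and any $x'\in B$. Their first coordinates satisfy $s\le s'$, so
\[
\varphi_s/\varphi_{s'}\le\sqrt{s'/s}\,e^{\mu^2s'/2}\lesssim u_k^{-1/2}.
\]
With Lemma~\ref{le:forget}, this gives $P_x(M^*)\lesssim u_k^{-1/2}$. By \eqref{eq:jensen} and Lemma~\ref{le:u}, these states also contribute $O(1)$.

\emph{Levels with $\mu^2v\Delta>1$.} Put $y=1+\mu^2v_T\Delta$. There are $O(1+\log y)$ such levels. By Lemma~\ref{le:u} and \eqref{eq:Ltail}, for $\epsilon<1/2$,
\[
\Pr(\exists k:\ \mu^2\Delta V_{t_k}>1,\ u_k<\epsilon)\lesssim n\sqrt\epsilon\,\Pr\Big(L_\Delta>\frac1{2\mu^2\Delta}\Big)\lesssim\sqrt\epsilon\,y^\tau.
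\]
We may therefore also restrict to $u_k\ge y^{-2\tau}/K$. Level $v$ then has $O\big(r(v)+(1+\log y)\sqrt{I(v)}\big)$ cells. The second terms sum to $O\big((1+\log y)^2\sqrt{I(v_T)}\big)=O(r(v_T))$.

Thus $\E R_k^*\lesssim N^*/n$ on the retained states, uniformly in $k$. Markov's inequality concludes.
\end{proof}

\section{Lower bound on the density ratios}\label{app:lower}

Let $\omega(v)=v^\tau r(v)/\Delta$. Let $n_{k,v}$ be the number of jumps of $L$ in $(t_{k-1},t_k]$ with size in $[v,2v)$. Given $\kappa\in(0,1/4)$, we consider only indices $k\in[\kappa n,(1-\kappa)n]$ and levels $v\in[\kappa,v_T/\kappa]$. The next lemma says that the data confine such a jump to a set which a fresh simulation hits with probability $O(1/\omega(v))$.

\begin{lemma}\label{le:id}
Fix $\kappa$ and $\epsilon>0$. For $n$ large, there are events $D_{k,v}$ and sets of states $B_{k,v}$, all determined by $Y$, with the following properties.
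\begin{enumerate}
\item[(a)] Add to $L$ any jump in $(t_{k-1},t_k]\times[v,2v)$, and generate the data. Then, with probability at least $1-\epsilon$, $D_{k,v}$ holds and $X_k\in B_{k,v}$.
\item[(b)] $\sum_k\Pr(D_{k,v})\lesssim Tv^{-\tau}$.
\item[(c)] Fix any values of $Y$ and $V_{t_{k-1}}$, and draw a fresh copy of $L$ on $(t_{k-1},t_k]$. Then $\E[n_{k,v};X_k\in B_{k,v}]\lesssim1/\omega(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose a small constant $h_0$ and then large constants $K$ and $K'$, all depending on $\kappa$ and $\epsilon$. Let $z=v\sqrt\Delta$ and $\theta=\theta(z)$. With the added jump, $V_{t_k}\ge e^{-\lambda}v$ and $V_{t_k}=O_P(v)$.

\emph{Step 1: the size of the jump.} We find $m$ such that both terms in \eqref{eq:err} are $O(I(v)^{-1/2})$ with probability at least $1-\epsilon/4$.

If $v\Delta\ge1$ and $\mu^2v\Delta\ge\theta$, then $I(v)\asymp v$. Take $m=\lceil h_0/\Delta\rceil$. Lemma~\ref{le:est} gives $\log H=O_P(v^{-1/2})$ and $\beta=O_P(1/v)$.

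Otherwise $I(v)\asymp\theta/\Delta$, because $\theta\ge\min(1,v\Delta)$. Take $m=\lceil h_0\theta/\Delta\rceil$, so that $\log H=O_P(\sqrt{\Delta/\theta})$. There are three cases for $\beta$.
\begin{itemize}
\item If $z\ge1$, then $\beta=O_P(z^{\lambda h_0}\theta^{1+1/\tau}/v)$. This is $O_P(\sqrt{\Delta/\theta})$ when $\lambda h_0\le1/2$.
\item If $z<1$ and $\sigma>0$, then $m\Delta\lesssim\theta$ and $\beta=O_P(\theta^{1/\sigma}/v)=O_P(\sqrt{\Delta/\theta})$.
\item If $z<1$ and $\sigma=0$, then $\theta=1$. For $\Delta\le h_0$, we have $\beta=0$ with probability $1-O(h_0)$. For $\Delta>h_0$, we have $\beta=O_P(1)=O_P(\sqrt\Delta)$.
\end{itemize}
Since $\theta\lesssim T$, we have $k+m\le n$ for $h_0$ small and $n$ large. Also $I(v)\gtrsim1$ and $Y_k-\mu\Vb_k=O_P(\sqrt{v\Delta})$. So, for $K$ large, the set
\[
B_{k,v}=\big\{(s,y):\ |Y_k-\mu s|\le K\sqrt{v\Delta},\ \ |y-\hat v_{k,m}^+|\le Kv/\sqrt{I(v)}\big\}
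\]
contains $X_k$ with probability at least $1-\epsilon/2$.

For (c), apply the Mecke formula in the coordinates $(J,s)$ of \eqref{eq:state}, with the other jumps held fixed. The intensity is $O(v^{-1-\tau})$. The second constraint confines $J$ to an interval of length $O(v/\sqrt{I(v)})$. Given $J\gtrsim v$, the first confines the jump time to an interval of length $O(\Delta/\sqrt{1+\mu^2v\Delta})$. The product of these three bounds is $O(1/\omega(v))$.

\emph{Step 2: the time of the jump.} Split the indices into runs of length $\lceil h_0/\Delta\rceil$. The \emph{block} of $k$ consists of its run and the two neighbouring runs. For each multiple $b$ of $v/8$ in $(0,Kv]$, let $\hat k(b)$ minimise the partial sums of $Y_j^2-q(b\Delta)$ over the block. Let $D_{k,v}$ be the event that
\[
|k-\hat k(b)|\le K'\ \text{ for some } b,\qquad\text{and}\qquad \text{the block average of }Y_j^2\text{ is at least }q(v\Delta)/K'.
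\]

Let $V^{\max}$ be the supremum of $V$ over the block, and form $H$ from the block. The second condition implies $v\le V^{\max}\max(1,K'H)$. By Lemma~\ref{le:est} and \eqref{eq:Vtail}, its probability is at most a constant times $\E\min(1,(V^{\max}/v)^{\tau+1})\lesssim v^{-\tau}$. There are $O(T)$ blocks, and in each of them $O(1)$ indices meet the first condition. This proves (b).

It remains to show that $D_{k,v}$ has probability at least $1-\epsilon/2$ when the jump is added. On the last run of the block, $\Vb_j\gtrsim v\Delta$. By Lemma~\ref{le:est}, the second condition therefore holds with probability at least $1-\epsilon/4$ for $K'$ large. If $\Delta>h_0$, the block has three elements and the first condition is automatic.

Let $\Delta\le h_0$. Let $t$ be the time of the added jump, and $V^\circ$ the volatility without it. The block lies within $4h_0$ of $t$. Take $h_0$ so small that $e^{-4\lambda h_0}\ge7/8$ and that, with probability at least $1-\epsilon/16$, $V^\circ$ stays within $\kappa/8$ of $V_t^\circ$ on the block. Take $K$ so large that $V_t^\circ\le(K-1)\kappa$ with probability at least $1-\epsilon/16$. On these events,
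\[
V\le V_t^\circ+v/8\ \text{ before }t,\qquad V\ge V_t^\circ+3v/4\ \text{ after }t,
\]
and some admissible $b$ lies in $[V_t^\circ+v/4,V_t^\circ+v/2]$. Given $V$, the variables $Y_j^2/q(b\Delta)-1$ are independent with bounded second moments. Their means are at most $-c$ for $j<k$ and at least $c$ for $j>k$, for a constant $c>0$. Kolmogorov's inequality on dyadic ranges of $|j-k|$ gives $\hat k(b)-k=O_P(1)$. Taking $K'$ large proves (a).
\end{proof}

Call a jump counted by $n_{k,v}$ \emph{identified} if $D_{k,v}$ holds and $X_k\in B_{k,v}$. By the Mecke formula and Lemma~\ref{le:id}(a), the expected number of unidentified ones is at most $\epsilon\,\E n_{k,v}$.

\begin{proposition}\label{pr:lower}
$N^*\one_{\mathcal J}=O_P(\sum_kR_k)$.
\end{proposition}

\begin{proof}
By passing to subsequences, we may assume that $T\to\infty$ or that $T$ is bounded. In the first case use the levels $1\le v\le\kappa v_T$, and in the second the levels $\kappa\le v\le1/\kappa$. Let $S=\sum_{k,v}\omega(v)n_{k,v}$. For fixed $\kappa$, the doubling of $r$ gives $\E S\asymp n\sum_vr(v)\asymp N^*$.

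Fix $\epsilon_0>0$. For $\kappa$ small, there is $c_0>0$ such that, for $n$ large,
\begin{equation}\label{eq:S}
\Pr(S<c_0N^*,\ \mathcal J)\le\epsilon_0.
\end{equation}
Indeed, if $T\to\infty$, then $\operatorname{var}S\le\max_v\omega(v)\,\E S\le C\kappa^\tau(\E S)^2$, with $C$ independent of $\kappa$. Chebyshev's inequality gives \eqref{eq:S}. If $T$ is bounded, one counted jump already makes $S\gtrsim N^*$. As $\kappa\to0$, the expected number of counted jumps tends to infinity if $\sigma>0$. If $\sigma=0$, the expected number of uncounted jumps tends to zero. This again gives \eqref{eq:S}.

Let $P^0$ be the law under which the path up to $t_k$ and $Y_{k:n}$ are conditionally independent given $Y_{1:k-1}$, each with its usual conditional law. The true joint law has density $R_k$ with respect to $P^0$. Under $P^0$, the jumps in $(t_{k-1},t_k]$ are independent of $(Y,V_{t_{k-1}})$. Hence Lemma~\ref{le:id}(c) gives
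\[
\E\big[n_{k,v};\,D_{k,v},\,X_k\in B_{k,v},\,R_k\le\delta\omega(v)\big]\le\delta\omega(v)\,\E^0\big[n_{k,v};\,D_{k,v},\,X_k\in B_{k,v}\big]\lesssim\delta\Pr(D_{k,v}).
\]

We now remove three kinds of jumps from $S$.
\begin{itemize}
\item Unidentified jumps have expected weight at most $\epsilon\,\E S$.
\item Jumps whose interval contains more than $K_1$ jumps of size at least $\kappa$ have expected weight at most $\epsilon\,\E S$, for $K_1$ large.
\item Identified jumps with $R_k\le\delta\omega(v)$ have expected weight $O(\delta N^*)$, by the last display and Lemma~\ref{le:id}(b).
\end{itemize}
Choose $\epsilon$ and then $\delta$ so small that the removed weight exceeds $c_0N^*/2$ with probability at most $\epsilon_0$. Each remaining jump has $R_k>\delta\omega(v)$, and at most $K_1$ of them share an index $k$. So $\sum_kR_k\ge\delta c_0N^*/(2K_1)$ on $\mathcal J$, outside an event of probability $2\epsilon_0$.
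\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:blind}]
Pass to a subsequence as above. If $T\to\infty$, use only the largest level below $\kappa v_T$. Otherwise $\sigma>0$, and we use the levels in $[\kappa,1/\kappa]$. In both cases there are $O(1)$ levels, with $Tv^{-\tau}\asymp1$ and $\omega(v)\asymp n\,r(v_T)$. The expected number of counted jumps is bounded for fixed $\kappa$, and is large when $\kappa$ is small.

Let $\mathcal A(Y)$ be the set of paths that have $n_{k,v}\ge1$ and $X_k\in B_{k,v}$ for some $(k,v)$ such that $D_{k,v}$ holds. Fix $\epsilon_0>0$. Choosing $\kappa$ and then $\epsilon$ small, the true path lies in $\mathcal A(Y)$ with probability at least $1-\epsilon_0$. Proper weighting gives
\[
\E[\hat\Gamma(\mathcal A(Y)^c)/p(Y)]\le\epsilon_0.
\]

Take a deterministic $N'=o(n\,r(v_T))$ with $\Pr(N>N')\to0$, and consider the first $N'$ extensions over each interval. By Lemma~\ref{le:id}(b) and (c), the expected number of them that put a path in $\mathcal A(Y)$ is at most a constant times
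\[
N'\sum_{k,v}\Pr(D_{k,v})/\omega(v)\lesssim N'/(n\,r(v_T))\to0 .
\]
So $\hat\Gamma(\mathcal A(Y))=0$ with probability tending to one. Hence $\limsup\Pr(W>\delta)\le\epsilon_0/\delta$ for every $\delta>0$, and $\epsilon_0$ is arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{th:alloc}}\label{app:alloc}

By Proposition~\ref{pr:pf}(a), it suffices to show that $\sum_k\E w_k\lesssim n$ and $\sum_kR_k^*/w_k=O_P(n)$.

\paragraph{Fixed frequency.} By \eqref{eq:Vtail}, $|Y_k|$ has finite moments of every order below $\tau$. It also has a finite negative moment of some order, because $\Vb_k\gtrsim V_{t_{k-1}}$. H\"older's inequality gives $\E w_k\lesssim1$ for $\gamma$ small.

Let $k<n$ and $x=(s,v)$. Under $P_x$, the returns $Y_k$ and $Y_{k+1}$ are independent, and $\Vb_{k+1}\gtrsim v$. Hence
\[
\|1/w_k\|_{L^{5/4}(P_x)}\lesssim\min(1,s^{\gamma/2})\min(1,v^{-p'}),
\]
where $p'=p>1$ if $\mu\ne0$, and $p'$ is some positive number if $\mu=0$. We sum this over the cells, recalling that $s\lesssim v$. A level $v<1$ contributes $O(v^{\gamma/2})$. A level $v\ge1$ contributes $O(v^{1-p})$ if $\mu\ne0$, and $O((1+\log v)^{3/2}v^{-p'})$ if $\mu=0$. These terms are summable over $\D$, so Lemma~\ref{le:cell} gives $\E[R_k^*/w_k]\lesssim1$. The same lemma gives $R_n^*=O_P(1)$, since $X_n$ lies in a fixed finite set of cells with probability close to one.

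\paragraph{Fixed horizon.} Call $\hat v^\pm_{k,m}$ \emph{accurate} if $|\log(\hat v^\pm_{k,m}/V_{t_k})|\le e_m$. Note that $e_m=a_m^{1/10}/\sqrt m$ and $m_*^{1+\sigma/2}=n$. Apply Lemma~\ref{le:est} with tenth moments, and bound $\beta$ by \eqref{eq:Ltail}. Given the volatility $V_s$ at the start of its window, an estimate is inaccurate with probability at most a constant times
\begin{equation}\label{eq:inacc}
a_m^{-1}+m\Delta(1+V_s^{-\sigma}m^{\sigma/2})\lesssim(1+V_s^{-\sigma})/a_m .
\end{equation}
We have $\E V_s^{-\sigma}<\infty$, and only $O(m)=O(n/a_m)$ indices are flagged for being near an end of the sample. So $\sum_k\E w_k\lesssim n\sum_ma_m^{-1/4}\lesssim n$.

By \eqref{eq:range}, we may restrict to the states compatible with $1/K\le V\le K$ on $[0,T]$. They lie in $O(\sqrt{m_*})$ cells. The volatility intervals of these cells have logarithmic width of order $m_*^{-1/2}$, and each carries $O(1)$ cells. By Lemma~\ref{le:cell}, it remains to bound the expectation of
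\[
\sum_B\ \sup_{x\in B}\|1/w_k\|_{L^{5/4}(P_x)}.
\]
This sum is a function of $Y_{1:k-1}$. We bound it by grouping the cells according to their distance from the true $V_{t_k}$.

Assign to each cell the smallest $m$ such that its logarithmic distance from $V_{t_k}$ exceeds $4e_m$. Only $O(1)$ cells are unassigned, and each contributes at most one. The number of cells assigned to $m$ is $O(e_m\sqrt{m_*})=O(a_m^{3/5})$. Take $x$ in such a cell.

If $k$ is within $m$ of an end of the sample, then $w_k\ge a_m^{3/4}$. Otherwise, suppose that $\hat v^-_{k,m}$ is accurate. By \eqref{eq:inacc}, outside an event of $P_x$-probability $O(1/a_m)$, the estimate $\hat v^+_{k,m}$ is within logarithmic distance $e_m$ of the volatility coordinate of $x$. The pair $(k,m)$ is then flagged. In all cases,
\[
\|1/w_k\|_{L^{5/4}(P_x)}\lesssim a_m^{-3/4}+a_m^{-4/5}+\one_{\hat v^-_{k,m}\text{ is defined and inaccurate}} .
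\]
By \eqref{eq:inacc}, the expectation of the sum is at most a constant times
\[
1+\sum_ma_m^{3/5}\big(a_m^{-3/4}+a_m^{-4/5}+a_m^{-1}\big)\lesssim1 .
\]
This gives $\sum_kR_k^*/w_k=O_P(n)$ and completes the proof. \qed

\end{document}
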